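# Boundary Detection in the Gaussian Free Field: The Critical Contrast and the Optimal Resolution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We observe one sample of a planar Gaussian free field with Dirichlet data on an unknown closed set. The mean is harmonic off the set and may jump across it. No smoothness, length or dimension bound is imposed on the set. We assume that it is a union of continua of diameter at least $\delta$, and that the mean varies by at most $\kappa$ over distances $\delta$. With the covariance normalized as $-\log|x-y|$, we prove that the set can be consistently estimated over this class if and only if $\kappa<\pi$. For $\kappa<\pi$, pixel averages at spacing $h$ locate it within Hausdorff distance of order $h\log(1/h)$, and this rate is minimax. The failure at $\pi$ comes from the known coupling of the field with $\mathrm{SLE}_4$. The main work is to show that no edge of smaller contrast can be hidden. The estimator depends on $\kappa$ and $\delta$, and uses a local statistic that is obtained by duality and is not explicit.

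## 1 Introduction

Two questions lie behind this work. The statistical one is how accurately the edges of an image can be located, when the image is a single sample of a correlated random field and the shape of the edges is unrestricted. The probabilistic one is which discontinuities can be inserted into a Gaussian field without leaving a trace in its law.

For a signal observed in independent noise, [9] gives minimax rates in terms of the smoothness of the boundary. Lattice paths hidden in independent noise are studied in [1] and [7], and percolation tests for irregular objects in [2] and [11]. For dependent data, [17] estimates an interface in the diffusivity of a stochastic heat equation observed in space and time.

Pinheiro [12] proposed to treat a digital image as the discretization of a continuum Gaussian field with a Dirichlet condition on a curve, and to study detection as the resolution increases. He considered a contrast rule for a closed, piecewise smooth curve, compared it with curves disjoint from the true one, and gave no rate. His motivation was to justify two common beliefs: that high enough resolution reveals an edge, and that large contrast is what makes an edge visible.

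We examine these beliefs for the free field of [16], with covariance proportional to $(-\Delta+a^2)^{-1}$. The field of [12], with covariance $(-\Delta+a^2)^{-2}$, has continuous samples and is not treated here. For the free field, a jump and the fluctuation between neighboring pixels have the same order at every resolution. We take $a=0$, and Corollary 5.1 extends the upper bound to $a>0$.

The difficulty is that there are too many possible edges. Schramm and Sheffield [14] and Dubédat [8] showed that if one draws an $\mathrm{SLE}_4$ curve and puts independent free fields with boundary values $\pm\pi/2$ on its two sides, the result is exactly a free field with no edge. So a jump of size $\pi$ can be invisible even at infinite resolution.

Our main result, Theorem 5.1, says that smaller jumps never are. Suppose that the edge set is a union of continua of diameter at least $\delta$, and that the mean varies by at most $\kappa<\pi$ over distances $\delta$. Then a single estimator recovers the set with error $O(h\log(1/h))$. Open curves, junctions, fractals and edges with no jump at all are covered. Theorem 6.1 shows that the rate is optimal, and Theorem 6.2 that the constant $\pi$ is. I know of no earlier result that recovers an edge of unrestricted shape from one sample of the free field.

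**Notation**

- $\Lambda=(0,1)^2$, $\mathbb D$, $\mathbb H$ - the unit square, unit disc and upper half-plane
- $B(x,r)$ - open disc, called rational if its center and radius are rational
- continuum - compact connected set with more than one point
- $d_H$ - Hausdorff distance
- $\phi(f)$ - the distribution $\phi$ evaluated at $f$
- $(f,g)_\nabla=(2\pi)^{-1}\int\nabla f\cdot\nabla g$, and $(\phi,g)_\nabla=-(2\pi)^{-1}\phi(\Delta g)$ for a test function $g$
- $H_0^1(U)$ - completion of $C_0^\infty(U)$ in this inner product, with functions extended by zero
- $\rho$ - a fixed radial probability density in $C_0^\infty(\mathbb D)$, and $\rho_{x,r}=r^{-2}\rho((\cdot-x)/r)$
- $c,C$ - positive constants that may change from line to line

The proof has three steps.

In Step 1 we rule out edges that are hidden exactly. These are local sets in the sense of [14], and Theorem 3.1 shows that their heights span at least $\pi$ in every open set that they meet. The closest predecessor is Proposition 2 of Aru, Sepúlveda and Werner [5], by which a thin local set connected to the boundary cannot have just two heights less than $\pi$ apart. We must allow all heights in an interval, and we know nothing about the heights outside a small disc.

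In Step 2 the Hahn–Banach theorem turns this into a statistic on a disc whose mean is zero without an edge, large when an edge passes near the center, and never very negative. Obtaining tests by separating convex hulls is an idea of Kraft and Le Cam, see [10].

In Step 3 we sum this statistic over a window of fixed size in pixels, and remove the remaining errors by a percolation argument, in the spirit of [2] and [11].

Section 2 sets up the model and quotes the results that we use. Sections 3, 4 and 5 carry out the three steps, and Section 6 gives the lower bounds. Section 7 lists open questions. Proofs are in Appendix A, and standard facts are collected in Appendix B.

## 2 The Basic Framework

**Definition 2.1** *Let $U\subset\mathbb R^2$ be open, with a continuum in its complement. The free field on $U$ is $\phi^U=\sum_k\xi_kg_k$, where $(g_k)$ is an orthonormal basis of $H_0^1(U)$ and the $\xi_k$ are independent $N(0,1)$ variables.*

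**Note:** The covariance $G_U$ is the kernel of $2\pi(-\Delta_U)^{-1}$. For covariance $(-\Delta_U)^{-1}$, the critical value $\pi$ becomes $\sqrt{\pi/2}$.

**Definition 2.2** *For $\kappa\ge0$ and $0<\delta\le1$, let $\mathcal E(\kappa,\delta)$ be the class of pairs $e=(K,u)$ such that:*

(i) *$K$ is closed and contains $\mathbb R^2\setminus\Lambda$, and each of its points lies in a continuum contained in $K$ of diameter at least $\delta$;*

(ii) *$u$ is a Borel function on $\mathbb R^2$, zero outside $\Lambda$ and harmonic off $K$;*

(iii) *$|u(x)-u(y)|\le\kappa$ whenever $|x-y|\le\delta$.*

*We write $P_e$ for the law of $\phi=u+\phi^{\Lambda\setminus K}$. For $h=2^{-j}$, the digital image of spacing $h$ consists of the averages of $\phi$ over the squares, or pixels, of the grid $h\mathbb Z^2$.*

The edge set is $K\cap\Lambda$, and $\kappa$ bounds the contrast. Both $K$ and $u$ are unknown.

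**Definition 2.3** *Let $\psi$ be a free field on a simply connected domain $D$. A local set of $\psi$ is a random pair $(A,m)$, where $A$ is relatively closed in $D$ and $m$ is a distribution harmonic on $D\setminus A$, such that given $(A,m)$ the field $\psi-m$ is a free field on $D\setminus A$. It is attached if no component of $A$ is compact.*

**Theorem 2.1 (Schramm–Sheffield)**

(i) *Let $(A,m)$ and $(Z,m_Z)$ be local sets of $\psi$, the second being a function of $\psi$. There is $m'$, harmonic off $A\cup Z$, such that given $(A,m,Z,m_Z,m')$ the field $\psi-m'$ is a free field on $D\setminus(A\cup Z)$.*

(ii) *Let $u_0$ be the bounded harmonic function on $\Lambda$ with values $\pm\pi/2$ on two complementary boundary arcs. Let $\gamma$ be an $\mathrm{SLE}_4$, which is a random simple curve joining their endpoints, and let $u_\gamma=\pm\pi/2$ on the corresponding sides of $\gamma$. Then $u_\gamma+\phi^{\Lambda\setminus\gamma}$ has the law of $u_0+\phi^\Lambda$.*

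Part (i) is Lemma 3.10 of [14], see also Lemma 2.2 of [4]. For part (ii), see [14] and [8].

**Theorem 2.2 (the $\mathrm{CLE}_4$ coupling)** *A free field $\psi$ on $\mathbb D$ determines a countable family $\mathcal L$ of Jordan curves $\ell$, with interiors $O_\ell$, and fields $\psi_\ell$, with the following properties.*

(i) *The closures $\bar O_\ell$ are disjoint subsets of $\mathbb D$. For each $\epsilon>0$, only finitely many have diameter above $\epsilon$.*

(ii) *$\psi(f)=\sum_\ell\psi_\ell(f)$ in $L^2$, and $\psi_\ell=\pi\sigma_\ell1_{O_\ell}+\phi^{O_\ell}$. Given $\mathcal L$, the $\sigma_\ell$ are fair signs and the $\phi^{O_\ell}$ are free fields, all independent.*

(iii) *Let $\Gamma$ be a segment from a point of $\mathbb D$ to $\partial\mathbb D$. Remove from $\mathbb D$ the segment and all $\bar O_\ell$ that meet it. Given the removed loops, the other loops form independent conformal copies of $\mathcal L$ in the remaining components.*

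(iv) *Repeat the construction for each $\phi^{O_\ell}$, and so on. Almost surely, the largest diameter of a loop of generation $n$ tends to zero.*

The coupling is due to Miller and Sheffield, see Section 4 of [5] and Proposition 3.5 of [4]. Properties (i) and (iii) are from [15], and (iv) is Lemma 2.1 of [3].

## 3 Local Sets of Small Contrast

**Definition 3.1** *For an open set $V$, let $\mathcal W(V,A)$ be the space of continuous functions on $V$ that vanish on $V\cap A$ and are harmonic on $V\setminus A$. Let $I$ be a deterministic compact interval. A local set $(A,m)$ has heights in $I$ on $V\subset D$ if, almost surely,*
$$m=b+w\quad\text{on }V,$$
*where $b$ is a function with values in $I$ and $w\in\mathcal W(V,A)$.*

The term $w$ carries the influence of everything outside $V$. No bound on it is assumed, but the next lemma provides one.

**Lemma 3.1** *If $w$ is continuous on $\mathbb D$ and harmonic on $\{w\ne0\}$, then $\sup_{B(0,s)}|w|\le C_s\|w\|_{H^{-1}(\mathbb D)}$ for every $s<1$.*

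**Lemma 3.2** *Let $K$ be closed, let $\phi$ be a free field on $\mathbb R^2\setminus K$, and let $Q$ be a disc. Suppose that each point of $K\cap Q$ lies in a continuum contained in $K$. If $\phi^{Q\setminus K}$ is the component of $\phi$ defined in (B1), then $\phi-\phi^{Q\setminus K}\in\mathcal W(Q,K)$ almost surely.*

**Lemma 3.3** *Let $(A,m)$ and $(A',m')$ be attached local sets of the same field on $D$. Almost surely, $m'-m\in\mathcal W(Q,A)$ for every rational disc $Q\subset D$ with $A\cap Q=A'\cap Q$.*

**Lemma 3.4** *Let $(A,m)$ be an attached local set of $\psi$ with heights in $I$ on $V$.*

(i) *Let $(Z,m_Z)$ be an attached local set that is a function of $\psi$. Condition on it, and let $O$ be a component of $D\setminus Z$ on which $m_Z$ is a constant $v$. Then $A\cap O$ is an attached local set of the free field $\psi|_O-v$, with heights in $I-v$ on $V\cap O$.*

(ii) *Suppose that $\bar V$ is a compact subset of $D$, and let $t\in\mathbb R$. Under an equivalent probability, $A$ is an attached local set of some free field on $D$, with heights in $I-t$ on $V$.*

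The next two lemmas are the core of the argument. The first keeps $A$ away from a boundary whose height is outside $I$. The second forces $A$ into the interiors of the loops.

**Lemma 3.5** *Let $(A,m)$ be an attached local set in $\mathbb H$ with heights in $I$ on $(-2,2)\times(0,2)$. If $0\notin I$, then almost surely the closure of $A$ misses the real interval $(-1/4,1/4)$.*

**Lemma 3.6** *Let $(A,m)$ be an attached local set in $\mathbb D$ with heights in $I$ on $V$. If $I\cap\pi\mathbb Z=\emptyset$, then $A\cap V\subset\bigcup_{\ell\in\mathcal L}O_\ell$ almost surely.*

**Theorem 3.1** *If an attached local set $(A,m)$ has heights in an interval of length less than $\pi$ on an open set $V$, then $A\cap V=\emptyset$ almost surely.*

## 4 A Local Statistic

**Definition 4.1** *For $\mu>0$, let $\mathcal K_\mu$ be the class of pairs $(K,u)$ such that:*

(i) *$K\subset\mathbb R^2$ is closed and meets $\bar{\mathbb D}$, and each of its points lies in a continuum contained in $K$ of diameter at least $4$;*

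(ii) *$u\in L^\infty(\mathbb D)$ is harmonic off $K$, and $|u|\le\mu$.*

*We write $E_{K,u}$ for expectation when $\phi$ is the restriction to $\mathbb D$ of $u+\phi^{\mathbb R^2\setminus K}$. The topology on $\mathcal K_\mu$ is Hausdorff convergence of $K\cup\{\infty\}$ on the sphere, together with weak-star convergence of $u$.*

**Definition 4.2** *A balanced statistic is a bounded Lipschitz function $F$ of finitely many variables $\phi(f_1),\dots,\phi(f_p)$, with $f_i\in C_0^\infty(\mathbb D)$, such that:*

(i) *$E\,F(\phi^{\mathbb D}+H)=0$ for every harmonic function $H$ on $\mathbb D$;*

(ii) *$F(\phi)=0$ whenever $|\phi(\rho)|$ exceeds some constant.*

**Lemma 4.1** *The space $\mathcal K_\mu$ is compact and metrizable. For each balanced $F$, the map $(K,u)\mapsto E_{K,u}F$ is continuous.*

**Lemma 4.2** *Let $\mu<\pi/2$, and let $\nu$ be a probability on $\mathcal K_\mu$ with $\int E_{K,u}F\,d\nu=0$ for all balanced $F$. Then $K\cap\mathbb D=\emptyset$ for $\nu$-almost every $(K,u)$.*

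**Theorem 4.1** *Let $\mu<\pi/2$ and $L>0$. There is a balanced statistic $F$ such that $E_{K,u}F\ge-1$ on $\mathcal K_\mu$, and $E_{K,u}F\ge L-1$ whenever also $\operatorname{dist}(0,K)\le1/2$.*

**Note:** Condition (ii) of Definition 4.2 is what will beat the noise. In a window of side $R$, an edge may meet only about $R$ unit discs, and a sum over all $R^2$ discs would ordinarily fluctuate by $R$ as well. Far from the edge, however, local averages of the field have large variance, so most terms vanish.

## 5 Boundary Detection Below the Critical Contrast

Fix $\kappa<\pi$ and $\delta$, and put $\mu=(\kappa+\pi)/4$, so that $\kappa/2<\mu<\pi/2$. On $\mathcal E(\kappa,\delta)$ we have $|u|\le\kappa/\delta$. Choose a finite set $\mathcal T$ such that each subset of $[-\kappa/\delta,\kappa/\delta]$ of diameter at most $\kappa$ lies in $[t-\mu,t+\mu]$ for some $t\in\mathcal T$. Take $F$ from Theorem 4.1 with $L=2C_0+1$, where $C_0$ is the absolute constant in (A.4) below. Let $R\ge16$ be an integer and $N\ge4R$ a power of two.

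**Definition 5.1** *A cell is a closed square of the grid $Nh\mathbb Z^2$. Given a cell, translate and dilate the plane so that it becomes $[-R,R]^2$. Its window is the disc $W=B(0,4R)$. For*
$$x\in X=\tfrac12\mathbb Z^2\cap[-2R,2R]^2,$$
*let $F_x$ be $F$ with each $f_i$ replaced by $f_{i,x}=f_i(\cdot-x)$. Let $F_x^h$ be $F_x$ with each $f_{i,x}$ replaced by its pixelwise average $f_{i,x}^h$. The cell is marked if*
$$\max_{t\in\mathcal T}\sum_{x\in X}F_x^h(\phi-t)\ge R/2.$$
*It is misread if it meets $K$ and is not marked, or if its window misses $K$ and it is marked.*

Marking uses only the digital image.

**Lemma 5.1** *For every $\epsilon>0$, one can choose $R$ and $N$ so that the following holds whenever $4Nh\le\delta$. For each $e\in\mathcal E(\kappa,\delta)$ and any $k$ cells with pairwise disjoint windows, the $P_e$-probability that all of them are misread is at most $\epsilon^k$.*

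**Definition 5.2** *Choose $R$ and $N$ for $\epsilon=2^{-256}$. A chain is a set of $4\log_2(1/h)$ cells of $\bar\Lambda$ with connected union. The estimator $\hat K_h$ is the union of $\mathbb R^2\setminus\Lambda$ and of all chains in which at least half of the cells are marked.*

**Theorem 5.1** *Let $0\le\kappa<\pi$ and $0<\delta\le1$. There are $C$ and $h_0>0$, depending only on $\kappa$ and $\delta$, such that for all dyadic $h\le h_0$ and all $e=(K,u)\in\mathcal E(\kappa,\delta)$,*
$$P_e\Big(K\subset\hat K_h\ \text{ and }\ d_H(\hat K_h,K)\le Ch\log(1/h)\Big)\ge1-h^2 .$$

**Corollary 5.1** *Under the same assumptions:*

(i) *$P_e$-almost surely, $d_H(\hat K_h,K)\le Ch\log(1/h)$ for all small dyadic $h$.*

(ii) *Any mixture of laws $P_e$, over $e\in\mathcal E(\kappa,\delta)$ with $K\cap\Lambda\neq\emptyset$, is singular with respect to the law of $\phi^\Lambda$.*

(iii) *If the covariance is changed to $2\pi(-\Delta_{\Lambda\setminus K}+a^2)^{-1}$ and the mean is kept, then Theorem 5.1 holds for the same estimator, with $1-C_ah$ in place of $1-h^2$.*

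## 6 Optimality of the Rate and of the Contrast

**Theorem 6.1** *There is $c>0$ such that, for all small dyadic $h$ and every estimator $\hat K$ based on the digital image of spacing $h$,*
$$\sup_{e\in\mathcal E(0,1)}P_e\big(d_H(\hat K,K)\ge c\,h\log(1/h)\big)\ge1/2 .$$
*This remains true if $K\cap\Lambda$ is required to be a finite union of segments of total length at most $2$.*

**Theorem 6.2** *There is $c>0$ such that every estimator $\hat K$, even one based on the whole continuum field, satisfies*
$$\sup_{e\in\mathcal E(\pi,1)}P_e\big(d_H(\hat K,K)\ge c\big)\ge1/3 .$$
*Moreover, no sequence of estimators is consistent at every $e\in\mathcal E(\pi,1)$.*

**Note:** The class $\mathcal E(\kappa,\delta)$ grows as $\kappa$ increases and as $\delta$ decreases. Hence consistent estimation over it is possible exactly when $\kappa<\pi$, and the minimax rate is then $h\log(1/h)$. Theorem 6.2 is a direct consequence of Theorem 2.1(ii). It concerns the worst case, and does not say that every edge of large contrast is hidden.

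## 7 Future Research

The proof gives no formula for $F$ and no bound on the constants as $\kappa\uparrow\pi$. An explicit statistic would be needed for any practical use.

Above the threshold one can ask which edges are hidden. For example, is every Jordan curve with constant heights on its two sides identifiable, provided the jump differs from $\pi$?

Finally, Step 1 uses the conformal structure of the free field. It would be interesting to know what replaces the constant $\pi$ for other operators, including the one in [12], and in higher dimensions.

## Appendix A: Proofs

### Lemma 3.1

**Proof** The function $w_\epsilon=\operatorname{sgn}(w)(|w|-\epsilon)_+$ is locally Lipschitz. For $\zeta\in C_0^\infty(\mathbb D)$, the product $\zeta^2w_\epsilon$ has compact support in $\{w\neq0\}$, where $w$ is harmonic. Also $\nabla w=\nabla w_\epsilon$ where $w_\epsilon\ne0$. Hence $\int\nabla w_\epsilon\cdot\nabla(\zeta^2w_\epsilon)=0$, that is, $\|\nabla(\zeta w_\epsilon)\|_2=\|w_\epsilon\nabla\zeta\|_2$.

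Letting $\epsilon\downarrow0$ gives $\zeta w\in H_0^1(\mathbb D)$ and $\|\nabla(\zeta w)\|_2\le\|w\nabla\zeta\|_2$. Apply this with $\zeta^2$ in place of $\zeta$:
$$\|\zeta w\|_2^2\le C\|w\|_{H^{-1}}\|\nabla(\zeta^2w)\|_2\le C\|\nabla\zeta\|_\infty\|w\|_{H^{-1}}\|\zeta w\|_2 .$$
This bounds $w$ in $L^2$ on compact subsets of $\mathbb D$. Since $|w|$ is subharmonic, the lemma follows. □

### Lemma 3.2

**Proof** We have $\phi-\phi^{Q\setminus K}=\sum\xi_kf_k$, where $(f_k)$ is an orthonormal basis of the orthogonal complement of $H_0^1(Q\setminus K)$ in $H_0^1(\mathbb R^2\setminus K)$. Each $f_k$ is harmonic in $Q\setminus K$, so it belongs to $\mathcal W(Q,K)$ by (B5). The series converges almost surely in $H^{-1}(Q)$. By Lemma 3.1, it converges locally uniformly on $Q$. □

### Lemma 3.3

**Proof** Fix $Q$. Choose an orthonormal basis $(g_k)$ of $H_0^1(Q\setminus A)$, made of test functions, as a measurable function of $A\cap Q$. Put $\psi_A=\sum(\psi,g_k)_\nabla g_k$. Since $m$ is harmonic off $A$, we have $(m,g_k)_\nabla=0$. Lemma 3.2, applied given $(A,m)$, yields $\psi-m-\psi_A\in\mathcal W(Q,A)$.

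Likewise $\psi-m'-\psi_{A'}\in\mathcal W(Q,A')$. When $A\cap Q=A'\cap Q$, we have $\psi_A=\psi_{A'}$, and the claim follows by subtraction. □

### Lemma 3.4

**Proof** (i) Take $m'$ from Theorem 2.1(i). Given $(Z,m_Z)$, the pair $(A\cap O,m'|_O-v)$ is a local set of $\psi|_O-v$. It is attached by (B6). The set $A\cup Z$ is attached and agrees with $A$ in $O$, so Lemma 3.3 gives $m'-m\in\mathcal W(O,A)$. On $V\cap O$ we can therefore write $m'-v=(b-v)+(w+m'-m)$, as required.

(ii) Take $g\in C_0^\infty(D)$ equal to $t$ on $V$, and weight the probability by $\exp((\psi,g)_\nabla-\frac12\|g\|_\nabla^2)$. Then $\psi-g$ is a free field, by (B3).

Let $g_A$ be the projection of $g$ onto $H_0^1(D\setminus A)$. By (B3) applied given $(A,m)$, the field $\psi-m-g_A$ is now conditionally a free field on $D\setminus A$. Since $g-g_A$ is harmonic off $A$, the pair $(A,m+g_A-g)$ is a local set of $\psi-g$. On $V$ its mean is $(b-t)+(w+g_A)$, and $g_A\in\mathcal W(V,A)$ by (B5). □

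### Lemma 3.5

**Proof** By symmetry, assume that $I\subset(-\infty,-\theta]$ with $\theta>0$. Put $\mathcal R=(-1,1)\times(0,1)$. As in [5], we play the sign of the heights against the fact that $m$ has mean zero. We first need moment bounds, which will exclude any contribution from points where $A$ might touch the real line.

*Moments.* Let $z\in\bar{\mathcal R}\cap\mathbb H$, and rescale $B(z,\operatorname{Im}z/2)$ to $\mathbb D$. The law of the rescaled field does not depend on $z$. Since $m=E[\psi\mid A,m]$, the rescaled $m$ has second moment at most $C$ in $H^{-1}(\mathbb D)$. Lemma 3.1, applied to $w=m-b$, gives
$$E\,\|m\|^2_{L^\infty(B(z,\operatorname{Im}z/4))}\le C. \tag{A.1}$$

Let $v_r=\operatorname{Var}\psi(\rho_{z,r})$, which tends to infinity as $r\downarrow0$. The variance of $(\psi-m)(\rho_{z,r})$ given $(A,m)$ is always at most $v_r$. On $\{z\in A\}$ it is at most $C$, by (B4) and (B6). Hence
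$$E\,m(\rho_{z,r})^2\ge P(z\in A)(v_r-C),$$
and (A.1) forces $P(z\in A)=0$. Thus $m(\rho_{z,r})\to m(z)$ almost surely and in $L^2$. For distinct $z,z'\in\bar{\mathcal R}\cap\mathbb H$ we obtain
$$Em(z)=0,\qquad Em(z)^2\le C,\qquad Em(z)m(z')\le G_{\mathbb H}(z,z'). \tag{A.2}$$
The last inequality holds because the conditional covariance $G_{\mathbb H\setminus A}$ is nonnegative.

*Harmonic measure of $A$.* Let $\beta$ be an independent Brownian motion started at $z=x+iy\in\mathcal R$, with $|x|\le1/2$. Let $T$ be its exit time from $\mathcal R$ and $\tau$ its hitting time of $A$. Put $\omega(z)=P(\tau<T\mid A,m)$.

For $2^{-k}<y$, let $T_k$ be the smaller of $T$ and the hitting time of height $2^{-k}$. Given $(A,m)$, the process $m(\beta_t)$ is a bounded martingale up to time $T_k\wedge\tau$. Call its terminal value $Y_k$. If $\tau\le T_k$, then $Y_k\in I$, because $w$ vanishes continuously on $A$. Otherwise $Y_k=m(\beta_{T_k})$. By (A.2), $(Y_k)$ is a centered martingale bounded in $L^2$. Let $Y$ be its limit, so that $EY=0$.

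Suppose that $\beta$ leaves $\mathcal R$ through the base. Then $\beta_{T_k}$ has height $2^{-k}$, and $G_{\mathbb H}(\beta_{T_k},\beta_{T_l})\le C2^{-|k-l|}$ for $k\ne l$. By (A.2), given $\beta$, the average of $n$ consecutive values $m(\beta_{T_k})$ has second moment at most $C/n$. Hence $Y=0$ almost surely on the event that $\beta$ reaches the base without hitting $A$.

The probability of leaving through the other three sides is at most $Cy$. By (A.2), the paths that do so without hitting $A$ contribute at most $Cy$ to $E|Y|$. Finally, $Y\le-\theta$ on $\{\tau<T\}$. Therefore $0=EY\le-\theta E\omega(z)+Cy$, and Fatou's lemma gives
$$\liminf_{y\downarrow0}\frac1y\int_{-1/2}^{1/2}\omega(x+iy)\,dx<\infty\quad\text{almost surely.} \tag{A.3}$$

*Contact is impossible.* Suppose that points of $A$ converge to $x_0\in(-1/4,1/4)$. We claim that there are $x_1\in[-3/8,3/8]$ and $s_0\in(0,1/16)$ such that, for every $s\le s_0$, a connected subset of $A$ crosses the half-annulus
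$$\{z\in\mathbb H:s/2<|z-x_1|<2s\}.$$
If the components of all these points leave $B(x_0,1/8)$, take $x_1=x_0$. Otherwise some component lies in that disc. It is not compact, so its closure contains a real point, which serves as $x_1$.

Start two independent Brownian motions at a point of $B(x_1+is,s/4)$. With probability at least $c$, they stay in the half-annulus until they reach $\mathbb R$, and reach it on opposite sides of $x_1$. One of them has then met $A$. So $\omega\ge c/2$ on this disc.

If $y\le s=|x-x_1|\le s_0$, Brownian motion from $x+iy$ reaches this disc before leaving $\mathcal R$ with probability at least $cy/s$. Thus $\omega(x+iy)\ge cy/|x-x_1|$ in this range. The expression in (A.3) is then at least $c\log(s_0/y)$, a contradiction. □

### Lemma 3.6

**Proof** *The set $A\cap V$ meets no loop.* Let $\Gamma$ be a horizontal segment from a rational point of $\mathbb D$ to $\partial\mathbb D$. Let $Z_\Gamma$ consist of the loops that meet $\Gamma$, together with the points of $\Gamma\cap\mathbb D$ that lie in no $O_\ell$. By Theorem 2.2(i)–(iii), this is an attached local set determined by $\psi$. Its mean $m_\Gamma$ is $\pi\sigma_\ell$ inside each of these loops and zero elsewhere.

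Condition on $(Z_\Gamma,m_\Gamma)$. By Lemma 3.4(i), in each complementary component $O$ the set $A\cap O$ has heights on $V\cap O$ in an interval that omits $0$. Map $O$ onto $\mathbb H$ by two conformal maps that send different prime ends to infinity. Apply Lemma 3.5 to every rational horizontal translate and dilate of $(-2,2)\times(0,2)$ whose preimage lies in $V$. Conformal maps extend homeomorphically to each side of a free Jordan boundary arc [13]. So, almost surely for all such $\Gamma$:

> if $Z_\Gamma$ coincides with a loop in a neighborhood of $x\in Z_\Gamma\cap V$, then $A\setminus Z_\Gamma$ does not accumulate at $x$.

Suppose now that $x\in A\cap V$ lies on a loop $\ell$. From a rational point of $O_\ell$, one of the two horizontal segments misses $x$. For this $\Gamma$, Theorem 2.2(i) shows that $Z_\Gamma=\ell$ near $x$. Hence $A\subset\ell$ near $x$, and by (B6) the set $A$ contains an arc of $\ell$ there. So there is a rational disc $Q\subset V$ with
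$$A\cap Q=Z_\Gamma\cap Q=\ell\cap Q\ne\emptyset.$$
By Lemma 3.3, $m-m_\Gamma\in\mathcal W(Q,A)$. Thus $m(z)\to\pm\pi$ as $z\in O_\ell$ tends to a point of $\ell\cap Q$. But $\operatorname{dist}(m(z),I)\to0$ as well, which is impossible.

*Loops that avoid $A$ remain centered.* Call $\ell$ free if $\bar O_\ell\cap A=\emptyset$. Put $\mathcal G=\sigma(A,m)$ and $\mathcal H=\sigma(A,m,\mathcal L)$. We claim that for each test function $f$,
$$E[\psi(f)\mid\mathcal H]=0\quad\text{on the event that every }\ell\text{ with }O_\ell\cap\operatorname{supp}f\ne\emptyset\text{ is free.}$$

Let $U\subset\mathbb D$ be open and $J\subset U$ compact. Let $Y$ be bounded, $\mathcal G$-measurable, and zero unless $A\cap U=\emptyset$. When $A\cap U=\emptyset$, the component $\psi^U$ is, given $\mathcal G$, a free field on $U$ independent of $\psi-\psi^U$. It follows that $E[Y\mid\psi]$ is a function of $\psi-\psi^U$, as in Lemma 3.9 of [14]. By (B2), it is a function of $\psi|_{\mathbb D\setminus J}$.

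Let $\ell$ be the loop around a given rational point. Let $Y'$ be a bounded function of $\mathcal L$ that is zero unless this loop exists and $\bar O_\ell\subset J$. On that event, given $\mathcal L$, the field $\psi_\ell$ is centered and independent of $\psi|_{\mathbb D\setminus J}$. Since $Y'$ and $\psi_\ell$ are functions of $\psi$,
$$E[YY'\psi_\ell(f)]=E\big[E[Y\mid\psi]\,Y'\psi_\ell(f)\big]=0 .$$
Countably many events $\{\bar O_\ell\subset J,\ A\cap U=\emptyset\}$ exhaust the event that $\ell$ is free. Hence $E[\psi_\ell(f)\mid\mathcal H]=0$ when $\ell$ is free. Summing over the loops proves the claim.

*Conclusion.* On the event $A\cap V\neq\emptyset$, let $x$ be a $\mathcal G$-measurable point of $A\cap V$. Let $\mathcal B_k\in\mathcal H$ be the event that every loop whose interior meets $B(x,2^{1-k})$ is free. These events increase to an event $\mathcal B$. Choose, $\mathcal G$-measurably, rational points $z_k$ within $2^{-k}$ of $x$, and put $\rho_k=\rho_{z_k,2^{-k}}$. For large $k$, the claim gives
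$$0=m(\rho_k)P(\mathcal B_k\mid\mathcal G)+E[(\psi-m)(\rho_k)1_{\mathcal B_k}\mid\mathcal G].$$

Given $\mathcal G$, the Gaussian variables $(\psi-m)(\rho_k)$ are bounded in $L^2$, by (B4). For $g\in C_0^\infty(\mathbb D\setminus A)$, their covariance with $(\psi-m,g)_\nabla$ is $\int g\rho_k$, which is eventually zero. So they tend weakly to zero in $L^2$, and the second term vanishes in the limit. Since $\operatorname{dist}(m(\rho_k),I)\to0$ and $0\notin I$, we get $P(\mathcal B\mid\mathcal G)=0$.

Apply this to a $\mathcal G$-measurable sequence dense in $A\cap V$. Almost surely, every neighborhood of every point of $A\cap V$ meets the interior of a loop that is not free.

Finally, suppose that $x\in A\cap V$ lies in no $O_\ell$. By the first part, it lies in no $\bar O_\ell$. By Theorem 2.2(i), every loop whose interior meets a small enough neighborhood of $x$ has $\bar O_\ell\subset V$. Such a loop is free, since a noncompact component of $A$ that met $\bar O_\ell$ would meet $\ell$ inside $V$. This contradicts the previous paragraph. □

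### Theorem 3.1

**Proof** By conformal invariance, take $D=\mathbb D$. It suffices to treat a disc $V$ with closure in $\mathbb D$. By Lemma 3.4(ii), we may assume that $I\subset(0,\pi)$.

Lemma 3.6 puts $A\cap V$ inside the loops of the first generation. Apply Lemma 3.4(i) to the attached local set $\mathbb D\setminus\bigcup O_\ell$. In each $O_\ell$ we find the same situation, with the interval $I\mp\pi$, which again misses $\pi\mathbb Z$. By induction, $A\cap V$ lies in the union of the interiors of the loops of generation $n$, for every $n$.

These interiors are disjoint open sets, so by Theorem 2.2(iv) the set $A\cap V$ contains no continuum. By (B6), it is empty. □

### Lemma 4.1

**Proof** In Definition 4.1, the continuum through $x$ can be taken inside $\bar B(x,4)$. Hence the condition on $K$ passes to Hausdorff limits. The conditions on $u$ pass to weak-star limits, because a test function supported off the limit set $K$ is eventually supported off $K_n$. So $\mathcal K_\mu$ is a closed subset of a compact metrizable space.

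For continuity, it suffices to show that means and covariances of the $\phi(f)$ converge. This is clear for the means. If $\tau_K$ is the first time $t\ge0$ at which a Brownian motion $\beta$ is in $K$, then
$$\operatorname{Cov}(\phi(f),\phi(g))=\pi\int f(x)\,E_x\int_0^{\tau_K}g(\beta_t)\,dt\,dx .$$

Let $K_n\to K$. A compact piece of the path that misses $K$ eventually misses $K_n$, so $\liminf\tau_{K_n}\ge\tau_K$. Immediately after $\tau_K$, the path makes arbitrarily small closed loops around $\beta_{\tau_K}$. For large $n$, the set $K_n$ has a point inside such a loop, and therefore meets it. Thus $\tau_{K_n}\to\tau_K$ almost surely.

From any point of $\bar{\mathbb D}$, the path has probability at least $c$ of making, within unit time, a loop around $\bar{\mathbb D}$ inside $B(0,2)$. Such a loop meets $K_n$. So the time spent in $\mathbb D$ before $\tau_{K_n}$ has exponential tails, uniformly in $n$ and in the starting point. The covariances therefore converge. □

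### Lemma 4.2

**Proof** Sample $(K,u)$ from $\nu$, and then sample $\phi$. Let $g\in C_0^\infty(\mathbb D)$. Let $\Phi$ be a smooth, compactly supported function of finitely many variables $\phi(f)$, among them $\phi(\rho)$ and $\phi(\Delta g)$. Then
$$\Phi(\phi+g)-\Phi(\phi)\exp\big((\phi,g)_\nabla-\tfrac12\|g\|_\nabla^2\big)$$
is balanced. This follows from (B3), since $(H,g)_\nabla=0$ for harmonic $H$. By hypothesis its mean is zero. Hence the law of $\phi+g$ has density $\exp((\phi,g)_\nabla-\frac12\|g\|_\nabla^2)$ with respect to the law of $\phi$.

Choose an orthonormal basis $(g_k)$ of $H_0^1(\mathbb D)$, made of test functions, whose span is dense in $C_0^\infty(\mathbb D)$. Put $\xi_k=(\phi,g_k)_\nabla$ and $H_n=\phi-\sum_{k\le n}\xi_kg_k$. Adding $\sum_{k\le n}t_kg_k$ to $\phi$ does not change $H_n$. Therefore
$$E\Big[\exp\sum_{k\le n}\big(t_k\xi_k-t_k^2/2\big)\,\Big|\,H_n\Big]=1 .$$
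So $(\xi_1,\dots,\xi_n)$ is standard normal and independent of $H_n$. It follows that $\psi=\sum\xi_kg_k$ is a free field on $\mathbb D$. The remainder $H=\phi-\psi$ is a function of each $H_n$, so it is independent of $\psi$. It is harmonic, because $(H,g_k)_\nabla=0$ for all $k$.

On the other hand, Lemma 3.2 gives $\phi=u+w+\phi'$. Here $w\in\mathcal W(\mathbb D,K)$ and, given $(K,u,w)$, the field $\phi'$ is a free field on $\mathbb D\setminus K$. Since $H_0^1(\mathbb D\setminus K)\subset H_0^1(\mathbb D)$, the series $\sum(\phi',g_k)_\nabla g_k$ converges to $\phi'$ in $L^2$, when evaluated at any test function. So $\phi'$ makes no contribution to $H=\lim H_n$, and $H$ is a function of $(K,u,w)$.

Now condition on $H$. The field $\psi$ is still a free field, and $(K\cap\mathbb D,\,u-H+w)$ is an attached local set of it. On a rational disc where $H$ oscillates by less than $\pi-2\mu$, its heights lie in an interval of length less than $\pi$. Such discs cover $\mathbb D$, so Theorem 3.1 gives $K\cap\mathbb D=\emptyset$. □

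### Theorem 4.1

**Proof** Put $\chi(K)=\min(1,2-2\operatorname{dist}(0,K))$, a nonnegative continuous function on $\mathcal K_\mu$. By Lemma 4.1, the maps $(K,u)\mapsto E_{K,u}F$, with $F$ balanced, form a linear subspace of $C(\mathcal K_\mu)$. It is enough to show that this subspace meets the open convex set $\mathcal O=\{f:f>L\chi-1\}$.

If it does not, the Hahn–Banach and Riesz theorems give a nonzero signed measure $\nu$ that annihilates the subspace and is nonnegative on $\mathcal O$. Adding a nonnegative function preserves $\mathcal O$, so $\nu$ is positive, and we normalize it to be a probability. By Lemma 4.2, $\chi=0$ almost everywhere. Then $L\chi-1/2$ belongs to $\mathcal O$ and has negative integral, a contradiction. □

### Lemma 5.1

**Proof** We use the units of Definition 5.1. In them, pixels have side $\eta=2R/N\le1/2$, and the distance $\delta$ becomes at least $8R$. Constants may depend on $F$, $\kappa$ and $\delta$. They depend on $R$ only where indicated.

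*Counting.* For a given cell, let $n$ be the number of $x\in X$ with $\operatorname{dist}(x,K)\le1/2$. There is an absolute constant $C_0$ such that
$$\#\{x\in X:\operatorname{dist}(x,K)\le T\}\le C_0T^2(n+R),\qquad1\le T\le R. \tag{A.4}$$
Indeed, $O(TR)$ points of $X$ lie within $T$ of the boundary of $[-2R,2R]^2$. Every other point in (A.4) is within $T+1/2$ of a point counted by $n$.

If the cell meets $K$, then $n\ge R$. This is because a continuum in $K$ meets the boundary of $[-j,j]^2$ for every integer $j\in[R,2R]$. For such a cell, fix $t_*\in\mathcal T$ with $|u-t_*|\le\mu$ on $W$.

Let $X''=\{x\in X:\operatorname{dist}(x,K)\le1\}$ and $X'=X\setminus X''$. Let $S'(t)$ and $S''(t)$ be the sums of $F_x(\phi-t)$ over $X'$ and $X''$. Replacing $F_x$ by $F_x^h$ changes the total sum by at most
$$\Xi=C\sum_{x\in X}\sum_{i\le p}|\phi(f_{i,x}-f_{i,x}^h)|,$$
for every $t$. Consider three events:

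- (a) $|S'(t)|>\max(n,R)/8$ for some $t\in\mathcal T$;
- (b) the cell meets $K$, and $S''(t_*)<3n/4$;
- (c) $\Xi>1$.

Suppose that none occurs. If the cell meets $K$, the sum for $t_*$ is at least $5n/8-1\ge R/2$. If $W$ misses $K$, then $n=0$ and $X''$ is empty, so every sum is at most $R/8+1<R/2$. Thus a misread cell satisfies (a), (b) or (c).

Put $\theta=(\epsilon/3)^3$. We show that, for each of the three events, the probability that it occurs for all of $j$ given cells with disjoint windows $W_1,\dots,W_j$ is at most $\theta^j$. Among $k$ misread cells, at least $k/3$ share an event. The probability in the lemma is then at most $3^k\theta^{k/3}=\epsilon^k$.

*Event (a).* Condition on the field minus its components in $W_1\setminus K,\dots,W_j\setminus K$. The fields in the different windows become independent.

For $x\in X'$, the field on $B(x,1)$ is a free field on that disc plus an independent harmonic function. By Definition 4.2(i), $F_x(\phi-t)$ has mean zero given everything except that free field. So terms with $|x-x'|\ge2$ are conditionally orthogonal.

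Put $T=R^{1/4}$. If $\operatorname{dist}(x,K)>T$, then $B(x,T)\subset W\setminus K$, and $\phi(\rho_{x,1})$ is conditionally Gaussian with variance at least $\log T$. By Definition 4.2(ii), the conditional second moment of $F_x(\phi-t)$ is then at most $C(\log R)^{-1/2}$, whatever the conditional mean. We count the remaining terms by (A.4). The conditional second moment of $S'(t)$ is therefore at most
$$C\big(R^{1/2}(n+R)+R^2(\log R)^{-1/2}\big).$$
By Chebyshev's inequality, (a) has conditional probability at most $C(\log R)^{-1/2}$ in each window. This is at most $\theta$ for large $R$.

*Event (b).* We may assume that all $j$ cells meet $K$. For $x\in X''$, the pair $(K-x,\,u(x+\cdot)-t_*)$ belongs to $\mathcal K_\mu$. By (A.4), $|X''|\le2C_0n$. Theorem 4.1 gives
$$ES''(t_*)\ge Ln-|X''|\ge n .$$

Add to the field a function $g\in H_0^1(\mathbb R^2\setminus K)$. By (B4), each term of $S''$ changes by at most $C\|\nabla g\|_{L^2(B(x,2))}$. So $S''$ changes by at most $C\sqrt n\,\|\nabla g\|_{L^2(W)}$. Since the windows are disjoint, the sum of $S''(t_*)/\sqrt n$ over the $j$ cells changes by at most $C\sqrt j\,\|g\|_\nabla$.

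If (b) occurs in all the cells, this sum falls below its mean by at least $j\sqrt R/4$. By (B3), that has probability at most $e^{-cjR}$. Now fix $R$ so large that both (a) and (b) have the required bound.

*Event (c).* We have $|\int u\,(f_{i,x}-f_{i,x}^h)|\le C\eta$. The Poincaré inequality on each pixel gives
$$\Big|\int g\,(f_{i,x}-f_{i,x}^h)\Big|=\Big|\int(g-g^h)f_{i,x}\Big|\le C\eta\|\nabla g\|_{L^2(W)} .$$
By (B1), $E\Xi\le C_R\eta$. Moreover, the sum of $\Xi$ over the $j$ cells changes by at most $C_R\eta\sqrt j\,\|g\|_\nabla$ when $g$ is added to the field. For small $\eta$, (B3) bounds the probability that (c) occurs in all the cells by $\exp(-c_Rj/\eta^2)$. This is at most $\theta^j$ when $N$ is large. □

### Theorem 5.1

**Proof** Put $k=4\log_2(1/h)$. A chain can be traversed by a walk of $2(k-1)$ steps between touching cells, so there are at most $h^{-2}64^k$ chains.

Distinct cells whose two indices agree modulo $4$ have disjoint windows. So any set of at least $k/2$ cells contains at least $k/32$ with pairwise disjoint windows. By Lemma 5.1, the probability that some chain has $k/2$ or more misread cells is at most
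$$h^{-2}\,64^k\,2^k\,\epsilon^{k/32}=h^{-2}2^{-k}=h^2 .$$
Suppose from now on that no chain does.

Let $x\in K\cap\Lambda$. It lies in a continuum in $K\cap\bar\Lambda$ of diameter at least $\delta$. Indeed, if the continuum of Definition 2.2 leaves $\Lambda$, we can use its part in $\bar\Lambda$ together with $\partial\Lambda$. For small $h$, the cells that meet this continuum include a chain covering $x$. Each unmarked cell of that chain is misread, so more than half of its cells are marked. Hence $x\in\hat K_h$.

Conversely, a chain with at least $k/2$ marked cells contains a marked cell that is not misread. The window of that cell meets $K$. So the whole chain lies within $(\sqrt2\,k+2)Nh\le Ch\log(1/h)$ of $K$. □

### Corollary 5.1

**Proof** Part (i) follows from the Borel–Cantelli lemma. For (ii), the event $\{d_H(\hat K_h,\mathbb R^2\setminus\Lambda)\to0\}$ has probability one for $\phi^\Lambda$, and probability zero under every law in the mixture.

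For (iii), let $\lambda_k$ be the Dirichlet eigenvalues of $\Lambda\setminus K$. By domain monotonicity, $\lambda_k\ge ck$. Both covariances are diagonal in the corresponding eigenbasis. The density of the massive law with respect to $P_e$ has second moment
$$\prod_k\Big(1-\frac{a^4}{(\lambda_k+a^2)^2}\Big)^{-1/2}\le C_a^2 .$$
The Cauchy–Schwarz inequality finishes the proof. □

### Theorem 6.1

**Proof** Let $c_1$ be a small constant, let $n$ be a power of two with $\frac12c_1\log(1/h)<n\le c_1\log(1/h)$, and put $s=nh$. Divide the strip $(0,1)\times(0,2s)$ into $M=1/(2s)$ squares. Let $K_0$ be the union of their boundaries and $\mathbb R^2\setminus\Lambda$. For $1\le j\le M$, obtain $K_j$ from $K_0$ by adding the vertical segment that bisects square $j$.

Take $u=0$. These configurations belong to $\mathcal E(0,1)$ and have edges of total length at most $2$. Also $d_H(K_i,K_j)\ge s$ for $i\ne j$.

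Let $\Sigma_j$ be the covariance matrix of the pixel averages in $\Lambda$. The set $K_j$ misses the open pixels, so its Green operator dominates the direct sum of theirs. By scale invariance, $\Sigma_j\ge c_0\,\mathrm{Id}$.

The operator $G_{\Lambda\setminus K_0}-G_{\Lambda\setminus K_j}$ is nonnegative and acts on square $j$. Decompose it along the vertical modes $\sin(\pi ky/2s)$, $k\ge1$. On mode $k$ it is $2\pi$ times the difference of two inverses of $-d^2/dx^2+(\pi k/2s)^2$, which differ by a Dirichlet condition at one point. There it has rank one and norm at most $Cs^2/k^2$.

The matrix $\Sigma_0-\Sigma_j$ is $h^{-2}$ times the compression of this operator to pixelwise constant functions. Its $k$-th eigenvalue is thus at most $Cn^2/k^2$. Since $\Sigma_j\le\Sigma_0$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}\big(N(0,\Sigma_j)\,\|\,N(0,\Sigma_0)\big)\le\frac12\log\frac{\det\Sigma_0}{\det\Sigma_j}\le\frac12\sum_{k\ge1}\log\Big(1+\frac{Cn^2}{k^2}\Big)\le C'n .$$

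By Fano's inequality [18], any rule for guessing $j$ has average error at least $1-(C'n+\log2)/\log M$. As $\log M\sim\log(1/h)$, this exceeds $1/2$ when $c_1$ and $h$ are small. An estimate within distance less than $s/2$ of $K_j$ identifies $j$, which proves the theorem. □

### Theorem 6.2

**Proof** In the notation of Theorem 2.1(ii), let $K_0=\mathbb R^2\setminus\Lambda$, $e_0=(K_0,u_0)$ and $e_\gamma=(K_0\cup\gamma,u_\gamma)$, with the means extended by zero. These belong to $\mathcal E(\pi,1)$, and $P_{e_0}=E\,P_{e_\gamma}$.

Choose $c>0$ such that $\gamma$ reaches distance $2c$ from $\partial\Lambda$ with probability at least $3/4$. Let $\mathcal A=\{d_H(\hat K,K_0)<c\}$. Under $e_0$, the complement of $\mathcal A$ is an error of size at least $c$. Under $e_\gamma$, the event $\mathcal A$ implies such an error whenever $\gamma$ reaches that distance. Write $q(e)$ for the probability of such an error under $e$. Then
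$$1=P_{e_0}(\mathcal A^c)+E\,P_{e_\gamma}(\mathcal A)\le q(e_0)+E\,q(e_\gamma)+1/4 .$$
This gives $\sup_eq(e)\ge3/8$. By dominated convergence, it also shows that $q(e)$ cannot tend to zero for every $e$ along a sequence of estimators. □

## Appendix B: Gaussian Fields and Potential Theory

For the Gaussian facts, see [6] and [14].

**(B1)** The series in Definition 2.1 converges in $H^{-1}(Q)$, almost surely and in mean square, for each disc $Q$. The free field is conformally invariant, and
$$\operatorname{Var}\phi^U(f)=\sup\Big\{\Big(\int fg\Big)^2:g\in H_0^1(U),\ \|g\|_\nabla\le1\Big\},$$
which increases with $U$.

Let $\psi$ be a free field on $D\supset U$, and let $(g_k)$ be an orthonormal basis of $H_0^1(U)$. The component $\psi^U=\sum(\psi,g_k)_\nabla g_k$ is a free field on $U$. It is independent of $\psi-\psi^U$, which is harmonic on $U$. Components in disjoint open sets are independent.

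**(B2)** If $J\subset U$ is compact, then $\psi-\psi^U$ is a function of $\psi|_{D\setminus J}$. Indeed, an element of $H_0^1(D)$ that vanishes off $J$ lies in $H_0^1(U)$. So the closed span of the variables $\psi(f)$, $f\in C_0^\infty(D\setminus J)$, contains $(\psi,g)_\nabla$ for every $g$ orthogonal to $H_0^1(U)$.

**(B3)** For $g\in H_0^1(U)$, the law of $\phi^U+g$ has density $\exp((\phi,g)_\nabla-\frac12\|g\|_\nabla^2)$ with respect to the law of $\phi^U$. If a functional $S$ satisfies $|S(\phi+g)-S(\phi)|\le M\|g\|_\nabla$ for all such $g$, then each tail of $S-ES$ at distance $t$ is at most $\exp(-t^2/2M^2)$.

**(B4)** Suppose that a connected subset of a closed set $K$ meets both $\bar B(x,r)$ and the complement of $B(x,2r)$. Then
$$\|g\|_{L^2(B(x,2r))}\le Cr\|\nabla g\|_{L^2(B(x,2r))},\qquad g\in H_0^1(\mathbb R^2\setminus K).$$
A test function supported off $K$ vanishes somewhere on each circle about $x$ of radius between $r$ and $2r$. This gives the bound on the annulus, and the usual Poincaré inequality extends it to the disc. In particular, $\operatorname{Var}\phi^{\mathbb R^2\setminus K}(\rho_{x,r})\le C$ by (B1).

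**(B5)** Suppose that each point of $K\cap V$ lies in a continuum contained in $K$. If $g\in H_0^1(\mathbb R^2\setminus K)$ is harmonic on $V\setminus K$, then $g\in\mathcal W(V,K)$. To see this, test the equation with $\zeta\min(g_\pm/\epsilon,1)$, where $0\le\zeta\in C_0^\infty(V)$, and let $\epsilon\downarrow0$. This shows that $|g|$ is subharmonic on $V$. For $x\in K\cap V$, (B4) then gives
$$\|g\|_{L^\infty(B(x,r))}\le C\|\nabla g\|_{L^2(B(x,2r))}\to0\quad\text{as }r\downarrow0.$$

**(B6)** Let $A$ be relatively closed in a simply connected domain $D$, with no compact component. Then the components of $D\setminus A$ are simply connected. Each point of $A$ is joined, by a continuum in $A$, to the boundary of any disc that contains it and has closure in $D$. Consequently $A\cap O$ has no compact component, for any open $O\subset D$. These are standard facts of plane topology, the second being the boundary bumping theorem.
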